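# Deterministic Multi-model Conformal Prediction in Dynamic Environments: The Exact Cost of Not Knowing the Best Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction outputs label sets that miss the truth on a prescribed fraction $\alpha$ of rounds, whatever the data. With several models available, the usual way to compete with the best one is to draw a model at random, which is often unacceptable in practice. We determine how small the sets of a *deterministic* predictor can be under arbitrary distribution shift. Let $\varepsilon(k)$ be the best top-$k$ error rate among the models, and let $u=\min\{1,\varepsilon/\alpha\}$. With one model, the optimal mean size of the covering sets is one plus the area under $u$. With many models, it is exactly one plus **twice the area under the greatest convex minorant of $u$**. Not knowing the best model therefore costs at most a factor of two, and two is sharp. One voting algorithm meets this bound on every time interval, is optimal for every monotone measure of size, and needs no assumption for coverage. Deterministically *selecting* one of $M$ models can instead cost a full Bonferroni correction, $\alpha\to\alpha/M$. The factor two falls to $4/3$ for intervals, to $1$ for norm balls, and to $2N/(2N-1)$ given a random seed with $N$ values.

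## 1 Introduction

A prediction set is useful when it contains the true label with the promised frequency and is small. Conformal prediction provides the first property for exchangeable data (Vovk et al., 2005), and its adaptive versions provide it under distribution shift (Gibbs and Candès, 2021). The second property depends on the underlying model, and the best model changes as the data drift.

Hajihashemi and Shen (2024) therefore proposed SAMOCP, which chooses among several models online. Their aim is valid coverage with sets as small as the currently best model allows. Their analysis leaves three gaps. The regret bound concerns the pinball loss of the miscoverage level, which does not measure set size. The coverage bound involves a data-dependent smoothness term. Finally, the analysis is for a random choice, while their experiments average the levels because randomness may be undesirable in practice.

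This raises the question studied here: *how small can the sets of a deterministic, valid, multi-model predictor be?* The answer also applies to randomized predictors when the label can react to the published set.

**Related work:** Regret guarantees on every interval (Daniely et al., 2015) were brought to conformal prediction, for the pinball loss, by Bhatnagar et al. (2023). The closest method to ours is COMA (Gasparin and Ramdas, 2024), a weighted majority vote. It has about twice the size of the smallest model, and miscoverage $2\alpha$ under a negative-correlation assumption. Hegazy et al. (2025) preserve validity through randomized, stable selection.

On arbitrary sequences, one cannot keep coverage and also match the size of the best rule that is valid in hindsight (Mannor et al., 2009; Srinivas, 2026; Yeh et al., 2026). A different benchmark is therefore needed. Mannor et al. showed that a convex envelope is attainable in constrained repeated games, and our single-model baseline is of this kind. Principato and Stoltz (2025) apply approachability to validity and efficiency for one model. Moran et al. (2023) study online learning with lists of a fixed size. Factors of two are familiar from deterministic weighted majority (Littlestone and Warmuth, 1994) and from averaging p-values (Vovk and Wang, 2020). To our knowledge, the optimal set size of deterministic ensembles was not known.

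Our weight update uses standard tools: the condition of Blackwell (1956) in the multi-objective form of Lee et al. (2022), the update of Cesa-Bianchi et al. (2007), and a copy started at every round (Blum and Mansour, 2007). The new ingredients are the inequalities being enforced, the rules that enforce them, and the converses.

**Contributions.**

**I)** We give a deterministic algorithm that has valid coverage and satisfies a size inequality against every model on every interval (Theorem 1). These inequalities describe exactly which size distributions an environment can force (Theorem 2).

**II)** We derive closed forms for the optimal size of ensembles (Theorem 3) and of model selection (Theorem 4). Voting can be better than selection by an unbounded factor.

**III)** We find the constants, sharp as $\alpha\to0$, for intervals, norm balls and finite random seeds (Theorem 5).

## 2 Preliminaries

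Fix $\alpha\in(0,1/2]$, a horizon $T\ge2$, and labels $[K]=\{1,\dots,K\}$ with $K\ge 2$. At time $t$, each of $M$ models ranks the labels for the current input, for example by its non-conformity score. A *predictor* outputs $C_t\subseteq[K]$ as a deterministic function of everything seen so far. The label $Y_t$ is then revealed, and we set $e_t=\mathbb I[Y_t\notin C_t]$. Nothing is assumed about the models or the data.

A predictor is *valid with slack $b\ge0$* if, on every data sequence,
$$\sum_{\tau\le t}e_\tau\le\alpha t+b\qquad\text{for all }t\le T.\tag{1}$$

For an interval $I\subseteq[T]$, let $\varepsilon^m_I(k)$ be the fraction of rounds in $I$ on which $Y_t$ lies outside the top-$k$ list of model $m$. Put $\varepsilon^*_I(k)=\min_m\varepsilon^m_I(k)$. Efficiency is measured by the average width and the covered width,
$$\mathrm{AW}_I=\frac1{|I|}\sum_{t\in I}|C_t|,\qquad \mathrm{CW}_I=\frac1{(1-\alpha)|I|}\sum_{t\in I}(1-e_t)|C_t|.$$
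We drop the subscript when $I=[T]$. At coverage $1-\alpha$, CW is the mean size of the sets that contain the label. Our upper bound for ensembles holds for both widths. The exact lower bounds are for CW, and they transfer to AW through $\mathrm{AW}\ge(1-\alpha)\mathrm{CW}$.

An *error curve* is a nonincreasing function $\varepsilon:[K]\to[0,1]$ with $\varepsilon(K)=0$. The *optimal width* is
$$W_M(\varepsilon)=\inf\ \limsup_{T\to\infty}\ \sup\{\mathrm{CW}:\ \text{data with }\varepsilon^*\le\varepsilon\}.\tag{2}$$
The infimum is over sequences of predictors, one for each $T$, that are valid with slack $o(T)$. These predictors may know $\varepsilon$. Our algorithm does not.

## 3 Methodology

Subsection 3.1 presents the algorithm, and Subsection 3.2 shows that it is optimal. Subsection 3.3 treats model selection. Subsection 3.4 treats general label spaces and random seeds.

### 3.1 Deterministic Ensemble Conformal Prediction

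For real $k\ge1$ and integer $s\ge0$, define the relative excess size
$$\psi_k(s)=\frac{s-k}{s-1}\ \text{ if }s>k,\qquad \psi_k(s)=0\ \text{ otherwise}.$$
It lies in $[0,1]$, is nondecreasing in $s$, and is convex in $k$. To see why it matters, suppose all top-$k$ lists share one label and spread their other entries evenly over $s-1$ further labels. Each further label is then missed by a fraction $\psi_k(s)$ of the models.

The algorithm accepts any $J$ *candidates*. At time $t$, candidate $j$ proposes a nonempty set $D_{j,t}$ of size $k_{j,t}$. By default, the candidates are the $J=M(K-1)$ top-$k$ lists with $k<K$. The models' own conformal sets may be added.

Each requirement is recorded in an *account* $i$, which receives a pair $(x_{i,t},z_{i,t})\in[0,1]^2$ in every round. The goal is to keep the sum of the $x$'s below the sum of the $z$'s on every interval. The set $\mathcal A$ of accounts has $2J+2$ elements:

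| Account | $x_{i,t}$ | $z_{i,t}$ |
|---|---|---|
| $+$ | $e_t$ | $\alpha$ |
| $-$ | $\alpha$ | $e_t$ |
| $(j,1)$ | $\frac{\alpha}{1-\alpha}(1-e_t)\,\psi_{k_{j,t}}(\lvert C_t\rvert)$ | $\mathbb I[Y_t\notin D_{j,t}]$ |
| $(j,2)$ | $\alpha\,\psi_{k_{j,t}}(\lvert C_t\rvert)$ | $\mathbb I[Y_t\notin D_{j,t}]$ |

Let $L=\lceil\log_2T\rceil$. For $\eta\in\{2^{-1},\dots,2^{-L}\}$, set
$$V_{i,\eta,1}=1,\qquad V_{i,\eta,t+1}=1+V_{i,\eta,t}\big(1+\eta(x_{i,t}-z_{i,t})\big),\qquad w_{i,t}=\sum_\eta\eta V_{i,\eta,t}.\tag{3}$$

**Algorithm 1: Deterministic Ensemble Conformal Prediction**

For $t=1,\dots,T$:

1. Put $\lambda=w_{+,t}-w_{-,t}$, $p_j=w_{(j,1),t}$ and $q_j=w_{(j,2),t}$.
2. Compute the vote against each label, $F(y)=\sum_j(p_j+q_j)\,\mathbb I[y\notin D_{j,t}]$, and $Q(s)=\sum_jq_j\psi_{k_{j,t}}(s)$.
3. Sort the labels so that $F(y_1)\le\dots\le F(y_K)$, breaking ties by index.
4. Let $s$ be the least element of $\{0,\dots,K-1\}$ with $F(y_{s+1})\ge(1-\alpha)\lambda+\alpha Q(s)$. If there is none, let $s=K$.
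5. Output $C_t=\{y_1,\dots,y_s\}$, observe $Y_t$, and update by (3).

With the default candidates and prefix sums, a round takes time $O(MK\log T+K\log K)$. Write
$$\Lambda=\ln\big(|\mathcal A|L(T+1)\big),\qquad\Delta(v)=9\sqrt{\Lambda v}+13\Lambda .$$
The following guarantee is proved in Appendix A.2.

**Theorem 1.** *On every data sequence and every interval $I\subseteq[T]$, Algorithm 1 satisfies*
$$\Big|\sum_{t\in I}e_t-\alpha|I|\Big|\le\Delta(\alpha|I|).\tag{4}$$
*Moreover, for every candidate $j$, with $E_j=\sum_{t\in I}\mathbb I[Y_t\notin D_{j,t}]$,*
$$\max\Big\{\frac{\alpha}{1-\alpha}\sum_{t\in I}(1-e_t)\psi_{k_{j,t}}(|C_t|),\ \ \alpha\sum_{t\in I}\psi_{k_{j,t}}(|C_t|)\Big\}\le E_j+\Delta(E_j).\tag{5}$$

So, up to a vanishing term, the mean relative excess size over any candidate is at most that candidate's miscoverage divided by $\alpha$.

### 3.2 Optimal Set Size in Dynamic Environments

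For a probability law $\nu$ on $[K]$, let $\Psi_\nu(k)=\sum_s\nu(s)\psi_k(s)$. By Theorem 1, the law of the sizes of the covering sets asymptotically satisfies $\alpha\Psi_\nu\le\varepsilon^*$. Conversely, every law satisfying these inequalities can be forced on every valid predictor (proof in A.3).

**Theorem 2.** *Fix a law $\nu$ on $[K]$ and a predictor that is valid with slack $b$. In each case below there is a data sequence on which*
$$\#\{t:e_t=0,\ |C_t|\ge s\}\ge(1-\alpha)T\,\nu([s,K])-b-1\qquad\text{for all }s\in[K],\tag{6}$$
*and on which the stated bound holds for all $k\in[K]$.*

*(a) If $M\ge K^2/2$, then $\varepsilon^*(k)\le\alpha\Psi_\nu(k)+b/T$.*

*(b) For any $M$, $\varepsilon^*(k)\le\alpha\Psi_\nu(k)+\alpha/M+2b/T$.*

*(c) For any $M$, a single model $m$ has $\varepsilon^m(k)\le\alpha\Psi_\nu(k)+b/T+\sqrt{\tfrac12(\tfrac1M+\tfrac1T)\ln K}$.*

Part (c) shows that the lower bound does not come from comparing with a different model for each $k$.

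For an error curve $\varepsilon$, let $u(k)=\min\{1,\varepsilon(k)/\alpha\}$. Let $\breve u$ be the greatest convex function on the real interval $[1,K]$ with $\breve u(k)\le u(k)$ at all integers. Define
$$\Gamma(\varepsilon)=1+\sum_{k=1}^{K-1}u(k),\qquad\qquad\Phi(\varepsilon)=1+2\int_1^K\breve u(x)\,dx.$$
For the curve of one model, $\Gamma$ is the mean rank of the true label over the worst $\alpha$-fraction of rounds. This is the conditional value at risk of the rank (Rockafellar and Uryasev, 2000). The main result follows (proof in A.4).

**Theorem 3.**

*(a) With the default candidates, on every data sequence and every interval $I$, Algorithm 1 satisfies*
$$\max\{\mathrm{AW}_I,\mathrm{CW}_I\}\le\Phi(\varepsilon^*_I)+2K\,\frac{\Delta(\alpha|I|)}{\alpha|I|}.$$

*(b) For every error curve and every $M$, $W_M(\varepsilon)\le\Phi(\varepsilon)$. If $M\ge K^2/2$, then*
$$W_M(\varepsilon)=\Phi(\varepsilon).$$
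*More generally, replace $|C_t|$ in CW by $c(|C_t|)$ for any nondecreasing $c\ge0$. For $M\ge K^2/2$, the optimum (2) becomes $\max\{\sum_s\nu(s)c(s):\alpha\Psi_\nu\le\varepsilon\}$. Algorithm 1 attains it for all $c$ and $\varepsilon$ simultaneously.*

*(c) $W_1(\varepsilon)=\Gamma(\varepsilon)$, and $\Gamma\le\Phi\le2\Gamma-1$. The factor two is needed already for $M=2$. For every predictor with slack $o(T)$, there are data on which $\mathrm{CW}\ge K-o(1)$ while one of the two models has $\Gamma(\varepsilon^m)\le1+K/2+o(1)$.*

The benchmark in (a) is recomputed on each interval. The algorithm therefore competes with the best model of every period without knowing when the shifts occur.

### 3.3 Selecting a Model Instead of Voting

A *selector* is a predictor that always outputs the top-$k$ list of some model, for some $0\le k\le K$. This includes every deterministic rule that picks a model and thresholds its score. Define $W^{\rm sel}_M$ by restricting (2) to selectors. The next result is proved in A.5.

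**Theorem 4.** *For every $M$ and every error curve,*
$$W_M^{\rm sel}(\varepsilon)\le1+\sum_{k=1}^{K-1}\min\Big\{1,\frac{\varepsilon(k)}{\alpha/M}\Big\}.\tag{7}$$
*Equality holds if $M\le K$ and $\varepsilon(k)\ge\alpha$ for all $k<M$.*

The condition says that lists of fewer than $M$ labels are not promised to beat the nominal coverage. In that case, deterministic selection is exactly as wide as running the best model at level $\alpha/M$.

The environments in Theorems 2 and 4 fix all rankings in advance and look only at the published set. If labels may react to that set, the same bounds hold for a randomized predictor on every run that satisfies (1).

### 3.4 General Label Spaces and Random Seeds

Let the label space $\mathcal Y$ carry a measure $\mu$ with $\mu(\mathcal Y)\le B$. Candidate $j$ now supplies a size $\theta_{j,t}\in[0,B]$ and a measurable function $r_{j,t}:\mathcal Y\to[0,B]$ with
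$$\mu\{r_{j,t}\le s\}\le s\qquad\text{for all }s\ge0.$$
Here $r_{j,t}(y)$ is the size at which the model's nested sets first reach $y$, and the model's own prediction is $\{r_{j,t}\le\theta_{j,t}\}$. Its score is
$$\ell_{j,t}=\theta_{j,t}+\big(r_{j,t}(Y_t)-\theta_{j,t}\big)_+/\alpha.$$
For intervals that grow symmetrically, this is the interval score of Winkler (1972). For rankings, the average score at the best constant $\theta$ is $\Gamma$.

A predictor with a uniform $N$-valued seed is a collection of $N$ deterministic predictors $C^1_t,\dots,C^N_t$. Its expected size is $\sigma_t=\frac1N\sum_i\mu(C^i_t)$. The last theorem is proved in A.6.

**Theorem 5.** *Consider the following three cases.*

*(a) The candidates are arbitrary, $N\ge1$, and $c=2N/(2N-1)$.*

*(b) $\mathcal Y$ is a compact interval, $\mu$ is length, and all sets $\{r_{j,t}\le s\}$ are intervals. Here $N=1$ and $c=4/3$.*

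*(c) $\mathcal Y\subset\mathbb R^d$ is compact and convex, and $\mu$ is volume. Each $r_{j,t}(y)$ is the volume of the ball through $y$, for a norm and a center that may depend on $j$ and $t$. Here $N=1$ and $c=1$.*

*In each case there is a predictor that satisfies (4) for every value of the seed, with $|\mathcal A|=J+2N$, and*
$$\sum_{t\in I}\sigma_t\le c\sum_{t\in I}\ell_{j,t}+\frac{cB}{\alpha}\Delta(|I|)\qquad\text{for all }I\text{ and }j.\tag{8}$$
*Its sets are convex in (b) and (c). Conversely, if every seed must be valid with slack $o(T)$, no constant below $(1-N\alpha)c$ can replace $c$ over all instances of the case. This holds even for $I=[T]$ and any $o(T)$ remainder.*

One random bit, drawn once, thus lowers the factor from $2$ to $4/3$. Each further bit roughly halves the remaining excess.

## 4 Examples

We report no experiments. The following cases are evaluated directly from the formulas.

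**A sharp model.** Suppose $\varepsilon(k)\ge\alpha$ for $k<k_0$ and $\varepsilon(k_0)=0$. Then $\Gamma=\Phi=k_0$, so not knowing the model costs nothing.

**A diffuse model.** If $\varepsilon(k)=\alpha(K-k)/(K-1)$, then $\Gamma=1+K/2$ and $\Phi=K$. The ratio tends to two.

**Voting against selection.** Let $K=M^2$, with $\varepsilon(k)=\alpha$ for $k<M$ and $\varepsilon(k)=\alpha/M$ for $M\le k<K$. Then $\Gamma=2M-1$ and $W^{\rm sel}_M=M^2$. The function $\breve u$ lies below the broken line through $(1,1)$, $(M,1/M)$ and $(K,0)$, so $\Phi<2M$. With ten models and a hundred labels, the known best model needs width $19$ and the ensemble needs less than $20$. Every deterministic selector needs $100$.

**Majority vote.** Put all the mass of $\nu$ at $2k-1\le K$, with $k\ge2$, so that $\Psi_\nu(k)=1/2$. By Theorem 2(a), lists of size $k$ with miscoverage $\alpha/2$ can force covering sets of size $2k-1$ at level $\alpha$. A deterministic predictor that only doubles the miscoverage must therefore nearly double the size, even when it learns from the labels.

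## Conclusion

Under arbitrary distribution shift, the optimal deterministic ensemble is governed by the convex minorant of the best top-$k$ error curve. Voting loses at most a factor of two against knowing the best model, whereas selection can require a Bonferroni correction. The formulas are worst-case over the order of the data, and benign streams may allow smaller sets. Two values remain open: $W_M$ for $1<M<K^2/2$, and the optimal average width, which for $M\ge K^2/2$ lies in $[(1-\alpha)\Phi,\Phi]$.

## References

- A. Bhatnagar, H. Wang, C. Xiong, Y. Bai. Improved online conformal prediction via strongly adaptive online learning. *ICML*, 2023.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
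- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- R. J. Gardner. The Brunn–Minkowski inequality. *Bull. AMS*, 2002.
- M. Gasparin, A. Ramdas. Conformal online model aggregation. arXiv:2403.15527, 2024.
- I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.
- E. Hajihashemi, Y. Shen. Multi-model ensemble conformal prediction in dynamic environments. *NeurIPS*, 2024.
- M. Hegazy, L. Aolaritei, M. I. Jordan, A. Dieuleveut. Valid selection among conformal sets. arXiv:2506.20173, 2025.
- D. Lee, G. Noarov, M. Pai, A. Roth. Online minimax multiobjective optimization: multicalibeating and other applications. *NeurIPS*, 2022.
- N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
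- S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. *COLT*, 2023.
- G. Principato, G. Stoltz. Adaptive conformal inference through the lens of Blackwell approachability. arXiv:2510.15824, 2025.
- R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.
- V. Srinivas. Online conformal prediction with efficiency guarantees. *SODA*, 2026. arXiv:2507.02496.
- V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- V. Vovk, R. Wang. Combining p-values via averaging. *Biometrika*, 2020.
- R. L. Winkler. A decision-theoretic approach to interval estimation. *JASA*, 1972.
- C. Yeh, N. Zhang, Y. Yue, A. Wierman. Online conformal risk control with regret guarantees via constrained online optimization. arXiv:2612.35662, 2026.

## A Proofs

**Lemma 1.** *Consider any finite set of at least two accounts, with weights given by (3). Suppose that in every round*
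$$\sum_{i\in\mathcal A}w_{i,t}(x_{i,t}-z_{i,t})\le0.\tag{9}$$
*Then for every account $i$ and interval $I$, the sums $X=\sum_{t\in I}x_{i,t}$ and $Z=\sum_{t\in I}z_{i,t}$ satisfy $X\le Z+\Delta(Z)$.*

### A.1 Proof of Lemma 1

By (3) and (9), $\sum_{i,\eta}V_{i,\eta,t}$ grows by at most $|\mathcal A|L$ per round. Hence $1\le V_{i,\eta,t}\le e^\Lambda$ for $t\le T+1$.

Put $d_t=x_{i,t}-z_{i,t}$ and $U=\sum_{t\in I}d_t^2$. Dropping the added ones in (3) gives $\prod_{t\in I}(1+\eta d_t)\le e^\Lambda$. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$,
$$X-Z\le\Lambda/\eta+\eta U.$$
If $U\le4\Lambda$, take $\eta=1/2$. Otherwise $\eta^*=\sqrt{\Lambda/U}$ lies in $[T^{-1/2},1/2)$, and we take the grid point in $(\eta^*/2,\eta^*]$. In both cases $X-Z\le2\Lambda+3\sqrt{\Lambda U}$.

Suppose $D=X-Z>0$. Since $d_t^2\le x_{i,t}+z_{i,t}$, we have $U\le D+2Z$. Also $3\sqrt{\Lambda D}\le D/2+9\Lambda/2$. Therefore $D\le13\Lambda+6\sqrt{2\Lambda Z}\le\Delta(Z)$. ∎

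### A.2 Proof of Theorem 1, coverage and size

We verify (9) for every possible label. Let $s=|C_t|$ and $P(s)=\sum_jp_j\psi_{k_{j,t}}(s)$. The left side of (9) is
$$\lambda(e_t-\alpha)+\frac{\alpha(1-e_t)}{1-\alpha}P(s)+\alpha Q(s)-F(Y_t).\tag{10}$$

If $e_t=1$, then $s<K$ and $F(Y_t)\ge F(y_{s+1})\ge(1-\alpha)\lambda+\alpha Q(s)$. So (10) is nonpositive.

If $e_t=0$, then $s\ge1$. Minimality of $s$ and monotonicity of $Q$ give
$$F(y_s)<(1-\alpha)\lambda+\alpha Q(s).$$
Let $\delta=F(y_1)\ge0$. Candidate $j$ omits at least $(s-k_{j,t})_+$ of the labels $y_1,\dots,y_s$. Hence
$$(s-1)\big(P(s)+Q(s)\big)\le\sum_{i\le s}F(y_i)\le\delta+(s-1)F(y_s).$$
Thus $P(s)+Q(s)\le F(y_s)+\delta$. This also holds for $s=1$, where the left side is zero. Combining the two bounds,
$$P(s)+(1-\alpha)Q(s)-(1-\alpha)\lambda<\delta.$$
Multiplying by $\alpha/(1-\alpha)\le1$ gives
$$\frac{\alpha}{1-\alpha}P(s)+\alpha Q(s)-\alpha\lambda\le\delta\le F(Y_t).$$
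So (10) is again nonpositive.

Lemma 1 for the accounts $(j,1)$ and $(j,2)$ gives (5). The account $+$ gives one side of (4). If $\sum_Ie_t\le\alpha|I|$, the account $-$ gives $\alpha|I|-\sum_Ie_t\le\Delta(\sum_Ie_t)\le\Delta(\alpha|I|)$. ∎

### A.3 Proof of Theorem 2, the converse

**The environment.** Put $t_s=\lfloor T\nu([s,K])\rfloor$ and $t_{K+1}=0$. The rounds $t\in(t_{s+1},t_s]$ have *level* $s_t=s$, so levels decrease over time. At level $s$, every model ranks label $1$ first, then $2,\dots,s$ in some order, and then the rest.

If $C_t\not\supseteq[s_t]$, let $Y_t$ be the least label in $[s_t]\setminus C_t$. Otherwise let $Y_t=1$. The predictor is deterministic, so once the orders are chosen this defines a fixed data sequence.

A covered round has $|C_t|\ge s_t$. By (1), at least $(1-\alpha)t_s-b$ of the first $t_s$ rounds are covered. This proves (6).

Every round with $Y_t\ne1$ is an error. Summation by parts and (1) give
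$$\begin{aligned}S_k:=\sum_t\mathbb I[Y_t\ne1]\,\psi_k(s_t)&\le\sum_{s=1}^K\big(\psi_k(s)-\psi_k(s-1)\big)\sum_{t\le t_s}e_t\\&\le\alpha T\,\Psi_\nu(k)+b.\end{aligned}\tag{11}$$
It remains to choose the orders.

**(a)** For $\xi\in[0,1)$, let model $\xi$ list $2,\dots,s$ cyclically, starting from $2+\lfloor\xi(s-1)\rfloor$. Fix a label in $\{2,\dots,s\}$. The values of $\xi$ that rank it outside the top $k$ form a half-open arc of length $\psi_k(s)$ on the circle $[0,1)$. So the number of top-$k$ errors, averaged over uniform $\xi$, equals $S_k$.

The model depends only on the cell containing $\xi$ in the partition of $[0,1)$ by the fractions $i/n$, $1\le i<n\le K-1$. There are at most $1+(K-1)(K-2)/2\le K^2/2$ cells. Use one model per cell, with duplicates if $M$ is larger. A minimum is at most an average, so $T\varepsilon^*(k)\le S_k$. Now apply (11).

**(b)** Use the models $\xi=0,1/M,\dots,(M-1)/M$. An arc of length $\psi$ contains at most $M\psi+1$ of these points. Hence $T\varepsilon^*(k)\le S_k+(\alpha T+b)/M$.

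**(c)** Let $\gamma$ be the square root in the statement. Draw all orders independently and uniformly, over both models and rounds. Fix any label sequence with $y_t\in[s_t]$. The top-$k$ error indicators of one model are then independent, with means $\mathbb I[y_t\ne1]\psi_k(s_t)$.

Call a model *bad* if, for some $k<K$, its number of top-$k$ errors exceeds the mean by more than $\gamma T$. By Hoeffding's inequality, this has probability at most $(K-1)e^{-2\gamma^2T}$. The probability that some label sequence makes all models bad is therefore at most
$$K^T(K-1)^Me^{-2\gamma^2TM}=\big((K-1)/K\big)^M<1.$$
Fix orders for which this does not happen, and run the environment. For the resulting labels some model is not bad, and (11) finishes the proof. ∎

### A.4 Proof of Theorem 3, the optimal width

We use the identity
$$s=1+2\int_1^K\psi_x(s)\,dx,\qquad s\in[K].\tag{12}$$

**(a)** Let $n=|I|$ and $\rho=\Delta(\alpha n)/(\alpha n)$, and form $u$ from $\varepsilon^*_I$. The function
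$$g(x)=\frac1{(1-\alpha)n}\sum_{t\in I}(1-e_t)\psi_x(|C_t|)$$
is convex. By (4) and $\alpha\le1-\alpha$, at most $(1+\rho)(1-\alpha)n$ rounds are covered, so $g\le1+\rho$. If $\varepsilon^*_I(k)\le\alpha$, then (5) gives $g(k)\le\varepsilon^*_I(k)/\alpha+\rho$. Also $g(K)=0$.

Thus $g-\rho\le u$ at the integers, and so $g-\rho\le\breve u$. By (12),
$$\mathrm{CW}_I\le1+\rho+2\int_1^Kg\le\Phi(\varepsilon^*_I)+2K\rho.$$
For $\mathrm{AW}_I$, repeat the argument with $g(x)=\frac1n\sum_{t\in I}\psi_x(|C_t|)\le1$ and the second term of (5). For an empty set, (12) holds with $\le$, which suffices.

**(b)** Part (a) and (4) give $W_M\le\Phi$. Next consider a general cost $c$.

For the upper bound, take the counts $\#\{t:e_t=0,|C_t|=s\}/((1-\alpha)T)$ of Algorithm 1 on data with $\varepsilon^*\le\varepsilon$. By (4) and (5), every limit point as $T\to\infty$ is a probability law $\nu$ with $\alpha\Psi_\nu\le\varepsilon$. The bound follows by compactness.

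For the lower bound, fix such a $\nu$ and $\kappa\in(0,1)$. Apply Theorem 2(a) to $\nu_\kappa=(1-\kappa)\nu+\kappa\delta_1$, where $\delta_1$ is the point mass at $1$.

- If $\Psi_\nu(k)>0$, then $\varepsilon^*(k)\le(1-\kappa)\alpha\Psi_\nu(k)+o(1)\le\varepsilon(k)$ for large $T$.
- If $\Psi_\nu(k)=0$, no round has level above $k$, so $\varepsilon^*(k)=0$.

The data are therefore admissible in (2). Sum (6) against the increments $c(s)-c(s-1)\ge0$, with $c(0):=0$. The cost is at least $\sum_s\nu_\kappa(s)c(s)-o(1)$. Let $\kappa\to0$.

It remains to find a feasible law with mean $\Phi$. The function $\breve u$ is convex, nonnegative, zero at $K$, and piecewise linear with integer knots. Hence $\breve u(x)=\sum_{s=2}^Kh_s(s-x)_+$ with all $h_s\ge0$. Put $\nu(s)=(s-1)h_s$ for $s\ge2$. These masses sum to $\breve u(1)\le1$, and we place the rest at $1$. Then $\Psi_\nu=\breve u$, so $\nu$ is feasible. By (12), its mean is $\Phi$.

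**(c)** Let $\nu$ have tails $\nu((k,K])=u(k)$, so that its mean is $\Gamma$. The function $\Psi_\nu$ is convex, and $\Psi_\nu(k)\le u(k)$ at the integers. Hence $\Psi_\nu\le\breve u$, and (12) gives $\Gamma\le\Phi$. The trapezoid rule gives
$$\Phi-1=\breve u(1)+2\sum_{k=2}^{K-1}\breve u(k)\le2(\Gamma-1).$$

The bound $W_1\le\Gamma$ is (7) with $M=1$, proved in A.5. For the reverse bound, run the environment of A.3 for $\nu_\kappa$, with one model that ranks the labels in their natural order. A top-$k$ error of the model requires $s_t>k$ and $e_t=1$. So there are at most $(1-\kappa)\alpha Tu(k)+b$ such errors, and none if $u(k)=0$. The data are admissible for large $T$, and (6) gives $W_1\ge(1-\kappa)\Gamma$. Let $\kappa\to0$.

Finally, let $M=2$. Use level $K$ in every round, with the rankings $(1,2,\dots,K)$ and $(1,K,\dots,2)$. By (6), $\mathrm{CW}\ge K-o(1)$. The two ranks of any label other than $1$ sum to $K+2$. Since $\sum_k\varepsilon^m(k)$ is the mean rank minus one, one of the models has $\sum_k\varepsilon^m(k)\le(\alpha+b/T)K/2$. For that model, $\Gamma(\varepsilon^m)\le1+K/2+o(1)$. ∎

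### A.5 Proof of Theorem 4, model selection

**Upper bound.** Use the accounts $\pm$, with $\lambda$ as before. For each $m$ and $k<K$, add the account
$$x=\frac{\alpha(1-e_t)}{M(1-\alpha)}\,\mathbb I[|C_t|>k],\qquad z=\mathbb I[Y_t\text{ is outside the top-}k\text{ list of model }m],$$
with current weight $p_{m,k}$. Let $G_m(s)=\sum_{k\le s}p_{m,k}$ and $G(s)=\max_mG_m(s)$. Take the least $s\in\{0,\dots,K-1\}$ with $G(s)\ge(1-\alpha)\lambda$, or $s=K$ if there is none. Output the top-$s$ list of a model attaining $G(s)$.

After an error, all lists of that model of length at most $s$ also miss. So the left side of (9) is at most $(1-\alpha)\lambda-G(s)\le0$. After a covered round, it is at most
$$-\alpha\lambda+\frac{\alpha}{M(1-\alpha)}\sum_mG_m(s-1)\le-\alpha\lambda+\frac{\alpha\,G(s-1)}{1-\alpha}<0.$$

Lemma 1 now gives (4) and, whenever $\varepsilon^*\le\varepsilon$,
$$\frac{\#\{t:e_t=0,\ |C_t|>k\}}{(1-\alpha)T}\le\min\{1,M\varepsilon(k)/\alpha\}+o(1),\qquad 1\le k<K.$$
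For $k=0$ the left side is $1+o(1)$. Summing over $k$ proves (7).

**Lower bound.** Let $\nu((k,K])=\min\{1,M\varepsilon(k)/\alpha\}$. The mean of $\nu$ is the right side of (7). Use the levels of A.3 for $\nu_\kappa$, with the following rankings and labels.

- At a level $s\le M$, all models use the natural order. Let $Y_t=s$ if $|C_t|<s$, and $Y_t=1$ otherwise.
- At a level $s>M$, model $m$ uses the natural order with label $m+1$ moved to position $s$. If $|C_t|<s$, choose a model $m$ having $C_t$ as a list and let $Y_t=m+1$. Otherwise let $Y_t=1$.

A round is covered exactly when $|C_t|\ge s_t$, so (6) holds for $\nu_\kappa$. We check that the data are admissible for large $T$.

For $k<M$, every model makes at most $\sum_{t\le t_2}e_t\le(1-\kappa)\alpha T+b$ top-$k$ errors. This is eventually at most $T\varepsilon(k)$.

For $k\ge M$, a top-$k$ error requires $s_t>k$ and $e_t=1$. It then affects only the chosen model $m$, because every other model ranks label $m+1$ among its first $M$. The total over all models is thus at most $(1-\kappa)MT\varepsilon(k)+b$, and it is zero if $\varepsilon(k)=0$. Hence $\varepsilon^*(k)\le\varepsilon(k)$ eventually.

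Sum (6) over $s$ and let $\kappa\to0$. ∎

### A.6 Proof of Theorem 5, geometry and seeds

Use two coverage accounts for each seed $i$, and let $\lambda_i$ be the difference of their weights. For candidate $j$, use the account $(\alpha\sigma_t/(cB),\ \alpha\ell_{j,t}/B)\in[0,1]^2$. By Lemma 1, both (4) and (8) follow once (9) holds.

Fix a round and drop the index $t$. Let $w$ be the total weight of the candidate accounts, and let $\pi_j$ be their normalized weights. Define
$$\bar\theta=\sum_j\pi_j\theta_j,\qquad H(y)=\sum_j\pi_j\big(r_j(y)-\theta_j\big)_+,\qquad a_i=\frac{NB\lambda_i}{w}.$$
Then (9) holds for every label if
$$\frac{\alpha\sigma}{c}-\alpha\bar\theta-H(y)+\frac1N\sum_ia_i\big(\mathbb I[y\notin C^i]-\alpha\big)\le0\qquad\text{for all }y.\tag{13}$$
Each construction below outputs $C^i=\emptyset$ when $a_i=0$. For an empty set, lowering $a_i$ only lowers the left side of (13). So we may replace every negative $a_i$ by zero.

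**(a)** Order the seeds so that $a_1\le\dots\le a_N$, let $\bar a$ be their mean, and output
$$C^i=\{y:H(y)<(a_1+\dots+a_i)/N\}.$$
The seeds that miss $y$ form an initial segment, so $\frac1N\sum_ia_i\mathbb I[y\notin C^i]\le H(y)$. It therefore suffices to show $\sigma\le c(\bar\theta+\bar a)$.

Let $n_i=\mu\{H<i\bar a/N\}$, $n=n_N$ and $\sigma'=\frac1N\sum_{i=1}^Nn_i$. Then $\sigma\le\sigma'\le n$. For $A=\{H<\bar a\}$,
$$\int_A(r_j-\theta_j)_+\,d\mu=\int_{\theta_j}^\infty\mu(A\cap\{r_j>s\})\,ds\ge\int_{\theta_j}^\infty(n-s)_+\,ds=\tfrac12(n-\theta_j)_+^2.$$
Average over $j$ and use Jensen's inequality. With $q=n-\sigma'+n/N$,
$$\tfrac12(n-\bar\theta)_+^2\le\int_AH\,d\mu\le\sum_{i=1}^N(n_i-n_{i-1})\frac{i\bar a}N=\bar aq.$$
Hence $n-\bar\theta\le\sqrt{2\bar aq}\le\bar a+q/2$, and
$$\bar\theta+\bar a\ge\tfrac12\big(n(1-1/N)+\sigma'\big)\ge\sigma'\Big(1-\frac1{2N}\Big)\ge\frac\sigma c.$$

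**(b)** Let $a=a_1$ and $\delta=\inf H$. Output the convex hull $C$ of $A=\{H<\delta+a\}$. We claim
$$\tfrac34\mu(C)\le\bar\theta+a+2\delta.\tag{14}$$
This is clear if $A$ has fewer than two points. Otherwise take $x\le o\le z$ in $A$ with $n=z-x>0$, and put $f=o-x$ and $g=z-o$. For one candidate, write
$$X=\max\{\theta,r(x)\},\qquad Z=\max\{\theta,r(z)\},\qquad E=(r(o)-\theta)_+.$$
Its sublevel sets are intervals, so $|y-y'|\le\max\{r(y),r(y')\}$ for all $y,y'$. Applying this to the three pairs of points gives $\max\{X,Z\}\ge n$, $X\ge f-E$ and $Z\ge g-E$. Whichever of $X,Z$ is at least $n$, it follows that
$$\frac fnX+\frac gnZ+E\ge n-\frac{fg}n\ge\frac{3n}4.$$
Averaging over the candidates yields $3n/4\le\bar\theta+\delta+a+H(o)$. Let $H(o)$ approach $\delta$, and let $x$ and $z$ approach the ends of $A$. This proves (14).

Since $2\alpha\le1$, the left side of (13) is at most $\delta+a\,\mathbb I[y\notin C]-H(y)$, which is nonpositive.

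**(c)** Write $r_j(y)=g_j(y-z_j)$. Here $g_j$ is a multiple of the $d$th power of a norm, and $\mathrm{vol}\{g_j\le1\}=1$. Output the convex set $C=\{H<a\}$, with $a=a_1$. As in (a), it suffices to show $\mu(C)\le s:=\bar\theta+a$. We may assume $C\neq\emptyset$.

The set $C$ lies in the compact convex set $A=\{y\in\mathbb R^d:\sum_j\pi_jr_j(y)\le s\}$. Each $g_j$ is convex and even, so
$$\tfrac12(A-A)\subseteq A_0:=\Big\{\sum_j\pi_jg_j\le s\Big\}.$$
The Brunn–Minkowski inequality states that $\mathrm{vol}(A+A')^{1/d}\ge\mathrm{vol}(A)^{1/d}+\mathrm{vol}(A')^{1/d}$ for nonempty compact sets (Gardner, 2002). With $A'=-A$, it gives $\mathrm{vol}(A)\le\mathrm{vol}(A_0)$. By polar coordinates and convexity of $v\mapsto1/v$,
$$\mathrm{vol}(A_0)=\frac sd\int_{S^{d-1}}\frac{d\omega}{\sum_j\pi_jg_j(\omega)}\le s\sum_j\frac{\pi_j}d\int_{S^{d-1}}\frac{d\omega}{g_j(\omega)}=s.$$

**Lower bounds.** The environment plays a label omitted by some seed whenever one exists, and a default label otherwise. Rounds of the first kind number at most $N\alpha T+o(T)$. On all other rounds every seed outputs $\mathcal Y$. So the mean size is at least $(1-N\alpha)\mu(\mathcal Y)-o(1)$. In the instances below, the overshoot $(r_j-\theta_j)_+$ vanishes at the default label.

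For (a), take $n+1$ labels with counting measure, where $N$ divides $n$. There are $n$ candidates, and $r_j$ is the rank. Each ranks the default label $1$ first, followed by a different cyclic shift of the others, and has $\theta=1+n-n/N$. At any other label, the overshoot averaged over the candidates is $(n/N+1)/(2N)$. The best mean score is therefore at most
$$n\Big(1-\frac1{2N}\Big)+\frac32+o(1).$$
Letting $n\to\infty$ gives the ratio $(1-N\alpha)\cdot 2N/(2N-1)$.

For (b), take $\mathcal Y=[-1,1]$ with default label $0$. Let $r_1(y)=y$ for $y\ge0$ and $r_1(y)=1+|y|$ for $y<0$. Let $r_2(y)=r_1(-y)$ and $\theta_1=\theta_2=1$. The two overshoots sum to $|y|\le1$, so the best mean score is at most $3/2+o(1)$. The mean size is at least $2(1-\alpha)-o(1)$, which gives the ratio $\frac43(1-\alpha)$.

For (c), let $\mathcal Y$ be a ball, and use one concentric candidate with $\theta=\mu(\mathcal Y)$. Its score is always $\mu(\mathcal Y)$, which gives the ratio $1-\alpha$. ∎
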